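# The Label Complexity of Semi-Supervised Learning under Class Distribution Mismatch: A Sharp Trade-off between Views and Unknown Categories

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under class distribution mismatch, the unlabeled data used by semi-supervised learning (SSL) contain categories that never occur in the labeled set. We determine how many labels these unknown categories cost. We use the latent-class model of contrastive learning, in which each unlabeled instance consists of $r$ views drawn independently from one of $k$ categories. The categories are arbitrary distributions, with no separation or identifiability assumption. Consider two target categories, a hypothesis space of VC dimension $d$, mismatch proportion $\eta$, $m$ labels per class, and polynomially many unlabeled instances. For every fixed $r\ge2$, the minimax excess risk has exact order $\sqrt{\min\{d,\;k^{1/\lfloor r/2\rfloor},\;1+\eta m\}/m}$. Thus the label cost is linear in $k$ with two or three views, and falls to $\sqrt k$ with four. With unlimited unlabeled data, about $2\log k$ views reduce it to the optimal $\log k$. If the target classes comprise $s$ subcategories, the cost with unlimited unlabeled data is $s(k/s)^{1/\lfloor r/2\rfloor}$, up to a factor $\log k$.**

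***Index Terms*—Semi-supervised learning, class distribution mismatch, minimax excess risk, contrastive learning, Hilbert function.**

## I. Introduction

Supervised learning needs a number of labels proportional to the capacity of the model. SSL tries to replace most of these labels with unlabeled data. However, data gathered in an open environment usually include categories unrelated to the task. A pool collected to separate wolves from dogs may also contain foxes, jackals and hundreds of other animals. This *class distribution mismatch* can remove the benefit of SSL altogether [2].

Most remedies detect the unknown instances and reduce their weights [3], [4]. Du et al. [1] support this approach with a framework named BOOM, which bounds the excess risk through a pseudo-labeling error and an invasion error. Their method learns contrastive features from several views of each instance and then assigns pseudo-labels and weights. They stress that a usable guarantee must be *prior-free*: the learner is not told which instances are unknown. They also identify unknown categories that resemble the targets as a difficulty for every existing method.

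Their bounds leave the basic quantitative question open. *When unknown categories may resemble the targets arbitrarily closely, how many labels does the best prior-free learner need?* We answer it in the standard probabilistic model of multi-view data. The main contributions are as follows.

i) We find the minimax excess risk for every VC class, up to a factor that depends only on the number of views. The result holds simultaneously in the number of labels, the number of categories and the mismatch proportion (Corollary 1).

ii) We show that $O_r(L^{\lfloor r/2\rfloor})$ unknown categories, of any fixed total weight, can hide $L$ bits of the decision boundary *exactly*. No amount of unlabeled data reveals these bits.

iii) We give learners that match this lower bound without identifying the mixture. Their analysis bounds the sample complexity of a family of distributions by its Hilbert series. It also quantifies the value of a perfect detector of unknown instances.

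Section II reviews related work. Section III states the model and the results. Section IV expresses the learner through pseudo-labels and weights, and Section V concludes. Complete proofs are in the Appendix.

## II. Related Work

### A. SSL under Class Distribution Mismatch

Existing methods filter by confidence [3], learn instance weights [4], or use distances in a contrastive representation [1]. The bounds in [1] depend on distances between labeled and unlabeled instances and have no matching lower bound. Semi-verified learning [5] also combines a few trusted examples with a contaminated pool. High accuracy in that model is known for Gaussian means [6], whereas our categories are nonparametric.

### B. Theory of SSL

Without assumptions, unlabeled data need not save labels [7]. Mixture-based analyses use the unlabeled data to identify or approximate the components, and the labels to name them [8], [9]. Conditional independence of views underlies co-training [10] and the latent-class theory of contrastive learning [11]. With two such views, a number of labels linear in the number of latent classes is known to suffice [12]. We show that this dependence is necessary even when only two categories matter, and we determine how it improves with more views.

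### C. Mixtures with Grouped Samples

Identifying an arbitrary mixture of $k$ distributions requires $2k-1$ views [13]. Fewer suffice under linear independence conditions [14]. Our results concern the regime in which identification is impossible.

The closest technical predecessor is the work of Diakonikolas and Kane [15]. They use moments of order $2t$ to find degree-$t$ polynomials that nearly vanish on $k$ hidden parameters. Within a ball of radius $R$, they cover the resulting set by $(2tkR/\epsilon)^{O(t^2k^{1/t})}$ Euclidean $\epsilon$-balls. We borrow this use of moments, and the exponent $1/t$ already appears in their bound. Our upper bounds require different geometric estimates, which hold in total variation or in an arbitrary norm and lose no logarithm. The dependence on $s$ and the statistical lower bound need separate arguments.

## III. Minimax Excess Risk under Mismatch

### A. Preliminaries and Problem Definition

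**Preliminaries.** Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\{\pm1\}$ with VC dimension $d\ge2$. We adopt the usual measurability conventions of learning theory. For a class of sets $\mathcal A$ and a signed measure $\mu$, write $\|\mu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)|$. Unless stated otherwise,
$$\mathcal A=\{h^{-1}(1):h\in\mathcal H\}\cup\{\mathcal X\}.$$
Positive constants $c,C$ are absolute, while $c_r,C_r$ depend only on $r$. Their values may change between occurrences. Logarithms are natural.

**Problem Definition.** Fix integers $k>s\ge2$ and $r\ge2$, and a mismatch proportion $\eta\in[0,1)$. Put
$$t=\lfloor r/2\rfloor .$$
A problem has at most $k$ categories. Category $c$ has weight $\pi_c>0$ and an arbitrary distribution $P_c$ on $\mathcal X$. At most $s$ categories are *targets*, each carrying the label $+$ or $-$. The others are *unknown* and have total weight $\eta$. Each label has total weight $(1-\eta)/2$, and $P_\pm$ denotes the normalized mixture of its categories. The basic case is $s=2$, with one category per class.

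The learner receives $m$ independent examples from each of $P_+$ and $P_-$. It also receives $n$ independent unlabeled instances, each consisting of $r$ views, with law
$$Q=\sum_c\pi_cP_c^{\otimes r}.\tag{1}$$
We write $n=\infty$ if $Q$ itself is given. The risk is $\mathcal L(h)=\frac12P_+(h=-1)+\frac12P_-(h=1)$, and the minimax excess risk is
$$\mathcal R=\inf_{\hat h}\ \sup_{\text{problems}}\Big\{\mathbb E\,\mathcal L(\hat h)-\inf_{h\in\mathcal H}\mathcal L(h)\Big\}.\tag{2}$$
The learner may know $k,s,\eta$ and may output classifiers outside $\mathcal H$. It never sees the category of an unlabeled instance.

### B. Excess Risk Analysis

Let $\Delta=P_+-P_-$, so that $\mathcal L(h)=\frac12-\frac12\Delta(h=1)$. If $\hat h\in\mathcal H$ maximizes $\hat\Delta(h=1)$ for an estimate $\hat\Delta$, then
$$\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\le\|\hat\Delta-\Delta\|_{\mathcal A}.\tag{3}$$
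When an optimum is not attained, optimizing to within $1/m$ is enough throughout. Labeled data alone give excess risk $C\sqrt{d/m}$.

We use the unlabeled data to confine $P_\pm$ to a family $\mathcal V$ of candidates. Say that $\mathcal V$ has *local entropy at most $D$* if the following holds for every $P_0\in\mathcal V$ and $\rho\ge m^{-1/2}$: any subset of $\mathcal V$ within distance $\rho$ of $P_0$, with pairwise distances exceeding $\rho/2$, has at most $e^D$ elements. The next lemma is a standard testing argument in the style of Birgé [16].

**Lemma 1.** *Let $\mathcal A$ be any class of measurable sets, and let $\mathcal V$ have local entropy at most $D\ge1$ in $\|\cdot\|_{\mathcal A}$. From $m$ samples of any $P\in\mathcal V$, one can construct $\hat P$ with $\mathbb E\|\hat P-P\|_{\mathcal A}\le C\sqrt{D/m}$.*

It remains to find how much local entropy the unknown categories can create.

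### C. Lower Bound for Excess Risk

Arrange $2L$ points in $L$ pairs, and let $U$ be uniform on them. A *pattern* is a function $\sigma$ with values $\pm1$ that takes opposite signs within each pair.

**Lemma 2.** *Let $0<\eta<1$ and $\epsilon^2\le c_r\eta$. There is a single law $Q$ such that, for each of the $2^L$ patterns,*
$$Q=\frac{1-\eta}{2}\Big[\big((1+\epsilon\sigma)U\big)^{\otimes r}+\big((1-\epsilon\sigma)U\big)^{\otimes r}\Big]+\eta Q_\sigma ,$$
*where $Q_\sigma$ is a mixture of at most $C_rL^t$ laws of the form $P^{\otimes r}$.*

**Theorem 1.** *(Lower bound). For every $n$, including $n=\infty$,*
$$\mathcal R\ge c_r\sqrt{\frac{\min\{m,\ d,\ s(k/s)^{1/t},\ s+\eta m\}}{m}}.\tag{4}$$
*Moreover, if $s=2$, $k=2^J$, $d\ge2J$ and $\eta=1-2/k$, then $\mathcal R\ge c\sqrt{\min\{m,\log k\}/m}$ for every $r$.*

***Remark* 1.** Each unknown category in Lemma 2 resembles a target, but has up to $t$ additional spikes. Averaging over the positions of the spikes cancels every trace of $\sigma$ in as many as $2t+1$ views. This is why an odd view does not improve the rate. The proofs are in Appendix B.

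**Summary of Theorem 1.** The damage done by unknown categories is a loss of information, which no detector or weighting rule can repair. If $k$ and $d$ are unrestricted, the worst-case excess risk stays above $c_r\sqrt\eta$ for every $m$.

### D. Population-Level Upper Bound for Excess Risk

Let $S$ be a nonempty set of signed measures with finite-dimensional span. Its *Hilbert function* and *Hilbert series* are
$$H_S(j)=\dim\operatorname{span}\{\mu^{\otimes j}:\mu\in S\},\qquad G_S(z)=\sum_{j\ge0}H_S(j)z^j,$$
where $H_S(0)=1$.

**Lemma 3.** *There is an absolute $z_0\in(0,1)$ such that every family $\mathcal V$ of distributions with finite-dimensional span has local entropy at most $C+4\log G_{\mathcal V}(z_0)$ in total variation.*

**Lemma 4.** *Let $\mathcal V$ be a family of distributions with $H_{\mathcal V}(t)\le k$. Let $\mathcal V_s$ consist of the mixtures of at most $s$ of its members. Then $\log G_{\mathcal V_s}(z_0)\le CD_*$, where*
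$$D_*=s\cdot\min\{t\,k^{1/t},\ (k/s)^{1/t}\log k\}.$$

**Theorem 2.** *(Population-level upper bound). If $n=\infty$, there are estimators with*
$$\mathbb E\|\hat P_\pm-P_\pm\|_1\le C\sqrt{D_*/m}.\tag{5}$$
*Consequently $\mathcal R\le C\sqrt{D_*/m}$.*

***Remark* 2.** The bound does not depend on $\mathcal H$, $\mathcal X$ or $\eta$. Taking $\mathcal H$ to be all classifiers gives convergence to the Bayes risk. By discarding views, one may replace $t$ with any smaller positive integer. The proofs are in Appendix C.

**Summary of Theorem 2.** The unlabeled data need not identify any category. They confine all categories to an algebraic set, and a few labels locate the targets within it.

### E. Finite-Sample Upper Bound for Excess Risk

For finite $n$, the algebraic relations hold only approximately. They are also observed only through $\|\cdot\|_{\mathcal A}$. We therefore need a stable packing bound that is valid in every norm.

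**Lemma 5.** *There is an absolute $C_0$ with the following property. Let $k\ge3$, and let $S$ be a finite subset of the unit ball of a finite-dimensional normed space, with pairwise distances at least $1/2$. Let $\mathcal F$ be a space of functions on $S$ with $\dim\mathcal F\le k$. Suppose that every product of $t$ functions*
$$x\mapsto\ell(x)+b,\qquad \ell\text{ linear},\quad \|\ell\|_*\le1,\quad |b|\le1,$$
*is within $k^{-C_0t}$ of $\mathcal F$ in the uniform norm on $S$. Then $\log|S|\le Ct^2k^{1/t}$.*

**Theorem 3.** *(Finite-sample upper bound). Let $s=2$ and $n\ge d(km)^{Ct}/(1-\eta)^2$. There is a learner whose expected excess risk is at most*
$$C\sqrt{\frac{\min\{d,\ t^2k^{1/t},\ 1+\eta m\}}{m}}.\tag{6}$$
*If the unlabeled data are replaced by arbitrary data independent of the labeled set, its expected excess risk is still at most $C\sqrt{d/m}$.*

***Remark* 3.** The last assertion covers 100% mismatch and any failure of (1). The proof estimates any single category of weight at least $\alpha$ to accuracy $Ct\sqrt{k^{1/t}/m}$ when $n\ge d(km)^{Ct}/\alpha^2$. It therefore also applies to multiclass problems, with $\mathcal A$ the class of decision regions. The proofs are in Appendix D.

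Combining the three theorems with the supervised bound gives the main result.

**Corollary 1.**

*i) Under the conditions of Theorem 3, up to factors depending only on $r$,*
$$\boxed{\ \mathcal R\asymp\sqrt{\frac{\min\{d,\ k^{1/\lfloor r/2\rfloor},\ 1+\eta m\}}{m}}\ }\tag{7}$$

*ii) For $n=\infty$, fixed $r$, fixed $\eta>0$ and any $s$, the order of $\mathcal R$ is $\sqrt{\min\{m,d,s(k/s)^{1/t}\}/m}$, up to a factor $\sqrt{\log k}$.*

*iii) For $n=\infty$, $s=2$ and $r\ge2\lceil\log k\rceil$, one has $\mathcal R\le C\sqrt{(\log k)/m}$. No number of views improves this bound uniformly in $\eta$.*

**Summary of the Results.** Fix $\eta>0$ and a small excess risk $\epsilon$. For $s=2$ and large $d$, the number of labels required has the following order.

| Views $r$ | 2 or 3 | 4 or 5 | 6 or 7 | $2t$ or $2t+1$ |
|---|---|---|---|---|
| Labels | $k/\epsilon^2$ | $k^{1/2}/\epsilon^2$ | $k^{1/3}/\epsilon^2$ | $k^{1/t}/\epsilon^2$ |

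A perfect detector would leave a pool with only $s$ categories. The proof of Theorem 2 then gives $O(s/\epsilon^2)$ labels. Hence being prior-free costs the factor $(k/s)^{1/t}$, up to $\log k$, until the supervised label complexity is reached.

## IV. Application

The main learner of Theorem 3 can be written in the form advocated in [1], as weighted risk minimization on pseudo-labeled data.

**Candidate Construction.** Collect every distribution that has weight at least $(1-\eta)/2$ in some mixture of at most $k$ categories that fits the multi-view frequencies. Appendix D specifies the tolerance.

**Selection.** Use the labeled examples and Lemma 1 to select $\hat P_+$ and $\hat P_-$ among these candidates.

**Pseudo-Labels and Weights.** Let $x_i$ be the first view of unlabeled instance $i$. Choose probability vectors $w^\pm$ that minimize $\|\sum_iw_i^\pm\delta_{x_i}-\hat P_\pm\|_{\mathcal A}$, and set
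$$\hat y_i=\operatorname{sgn}(w_i^+-w_i^-),\quad w_i=|w_i^+-w_i^-|,\quad \hat h\in\arg\min_{h\in\mathcal H}\sum_iw_i\mathbf 1\{h(x_i)\ne\hat y_i\}.\tag{8}$$

Uniform weights on the instances that truly come from $P_\pm$ are feasible. Their expected distance from $P_\pm$ is at most $C\sqrt{d/((1-\eta)n)}\le C/\sqrt m$. The fitted weights therefore have expected error at most $2\,\mathbb E\|\hat P_\pm-P_\pm\|_{\mathcal A}+C/\sqrt m$. By (3), the classifier (8) has expected excess risk at most $Ct\sqrt{k^{1/t}/m}$.

## V. Conclusions

In the multi-view latent-class model, (7) gives the exact order of the cost of class distribution mismatch. At a fixed mismatch proportion, this cost is governed by the number of categories, and additional pairs of views reduce it polynomially. Pseudo-labels and weights attain this rate even when the unknown instances cannot be detected.

**Limitations.** Independence of views given the category is an idealization of data augmentation. The lower bound uses unknown categories that share their support with the targets, and $c_r$ is not explicit. The learners are not claimed to be computationally efficient. For $s>2$, our upper bound assumes $n=\infty$ and leaves a logarithmic gap.

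## Appendix

### A. Proof of Lemma 1

Put $\epsilon=2\sqrt{D/m}$, and let $\mathcal N\subset\mathcal V$ be maximal with pairwise distances exceeding $\epsilon$. For $\rho\ge\epsilon$, every $\rho$-ball of $\mathcal V$ is covered by $e^D$ balls of radius $\rho/2$ centered in $\mathcal V$. Thus a ball of radius $2^j\epsilon$ contains at most $e^{D(j+1)}$ points of $\mathcal N$. In particular, $\mathcal N$ is finite.

For each pair $P',P''\in\mathcal N$, fix $A\in\mathcal A$ with $|P'(A)-P''(A)|\ge\frac12\|P'-P''\|_{\mathcal A}$. Say that $P''$ *beats* $P'$ if $P''(A)$ is at least as close as $P'(A)$ to the empirical frequency of $A$. The score of a point is its largest distance to a point that beats it, or zero if there is none. Let $\hat P$ have the smallest score.

Choose $P^*\in\mathcal N$ within $\epsilon$ of $P$. If $\hat P\ne P^*$, one of them beats the other, so $\|\hat P-P^*\|_{\mathcal A}\le\operatorname{score}(P^*)$. A point at distance $u\ge8\epsilon$ beats $P^*$ only if the empirical frequency deviates from $P(A)$ by at least $u/8$. By Hoeffding's inequality, this has probability at most $2e^{-mu^2/32}$. Hence
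$$\mathbb E\operatorname{score}(P^*)\le8\epsilon+\sum_{j\ge3}2^{j+2}\epsilon\,e^{D(j+2-4^j/8)}\le C\epsilon.\qquad\blacksquare$$

### B. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $Y=\{j/(8tr):j\in\mathbb Z,\ |j|\le r\}$ and $\Omega=[-\frac14,\frac14]\times Y^t$. Let $\nu_0$ be the law of $(\sum_iy_i,\,y)$ for $y$ uniform on $Y^t$.

*Step 1: the categories.* Fix $\sigma$ and $(w,y)\in\Omega$. Independently for each $i$ with $y_i\neq0$, draw $a_i$ uniformly from the $L$ points where $\sigma=\operatorname{sgn}y_i$. Define
$$P_{w,y,a}=U+w\sigma U+\sum_{i=1}^t\xi_i,\qquad \xi_i=|y_i|\delta_{a_i}-|y_i|U-y_i\sigma U.$$
This measure has mass one. It is nonnegative because $|w|+2\sum_i|y_i|\le\frac12$. The two targets correspond to $(w,y)=(\pm\epsilon,0)$.

If $w=\sum_iy_i$, then $P_{w,y,a}=U+\sum_i|y_i|(\delta_{a_i}-U)$. Under $\nu_0$, given the magnitudes $|y_i|$, the points $a_i$ are independent with law $U$. Therefore $\int\mathbb E_aP_{w,y,a}^{\otimes r}\,d\nu_0$ does not depend on $\sigma$.

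Let $\mathcal M_j$ be the span of the functions
$$w^{l_0}\prod_{i\in I}(y_i)_\pm^{\,l_i},\qquad I\subset\{1,\dots,t\},\quad l_i\ge2\ \ (i\in I),\quad l_0+\sum_{i\in I}l_i\le j,$$
where each factor uses either the positive or the negative part of $y_i$. The $\xi_i$ are independent and centered. In the expansion of $\mathbb E_aP_{w,y,a}^{\otimes r}$, every term that contains some $\xi_i$ exactly once therefore vanishes. So each entry of this tensor, as a function of $(w,y)$, belongs to $\mathcal M_r$.

It now suffices to find a probability measure $\nu$ on $\Omega$, with at most $C_r$ atoms, such that every $F\in\mathcal M_r$ satisfies
$$\int F\,d\nu=\int F\,d\nu_0+\frac{1-\eta}{\eta}\Big[F(0,0)-\frac{F(\epsilon,0)+F(-\epsilon,0)}2\Big].\tag{9}$$
Indeed, take $Q_\sigma=\int\mathbb E_aP^{\otimes r}_{w,y,a}\,d\nu$. Each atom contributes at most $L^t$ categories. By (9), the resulting $Q$ equals $(1-\eta)U^{\otimes r}+\eta\int\mathbb E_aP^{\otimes r}_{w,y,a}\,d\nu_0$.

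*Step 2: a cancellation.* Write $\overline F(y)=F(\sum_iy_i,y)$. We claim that
$$G\in\mathcal M_{2t}\ \text{ and }\ \overline G=0\text{ on }Y^t\quad\Longrightarrow\quad\int\partial_wG\,d\nu_0=0.\tag{10}$$
On each closed orthant, $\overline G$ is a polynomial of degree at most $r$ that vanishes on a grid with $r+1$ points per side. Thus $\overline G\equiv0$. The function $G$ is $C^1$, and $\partial_{y_i}G=0$ when $y_i=0$. Differentiating $\overline G$ in $y_i$ shows that $\phi=\overline{\partial_wG}$ vanishes whenever some $y_i=0$.

Expand $\phi$ into products $\prod_i\chi_i(y_i)$, where $\chi_i$ has the form $y_i^a$ or $y_i^a(y_i)_\pm^l$ with $l\ge2$. The degrees $e_i$ of these factors sum to at most $2t-1$. Let $Z_i$ be the operator that sets $y_i=0$. The operator $\prod_i(\mathrm{Id}-Z_i)$ fixes $\phi$, removes the products with some $e_i=0$, and fixes the other products. So we may assume that all $e_i\ge1$. Each remaining product then has some $e_i=1$, that is, $\chi_i=y_i$. It has mean zero, which proves (10).

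*Step 3: no supporting function.* Let $F\in\mathcal M_r$ be nonnegative on $\Omega$, with $\int F\,d\nu_0=0$. We show by induction on $l$ that $\overline{\partial_w^lF}=0$ on $Y^t$. The case $l=0$ is immediate. The case $l=1$ holds because $w=\sum_iy_i$ is an interior minimum.

Let $l\ge2$. The lower derivatives vanish, so Taylor's formula gives $\overline{\partial_w^lF}\ge0$ on $Y^t$. Since $r\le2t+1$, we have $\partial_w^{l-1}F\in\mathcal M_{2t}$. By (10), $\overline{\partial_w^lF}$ has mean zero, and so it vanishes. As $F$ is polynomial in $w$, we conclude that $F=0$ on $\Omega$.

*Step 4: perturbation.* Let $\Phi$ be the vector of a basis of $\mathcal M_r$, a space that contains the constants. By Step 3 and the supporting hyperplane theorem, $\int\Phi\,d\nu_0$ lies in the relative interior of $\operatorname{conv}\Phi(\Omega)$. This convex set depends only on $r$. The correction in (9) is parallel to its affine hull and has norm at most $C_r\epsilon^2/\eta$. For $\epsilon^2\le c_r\eta$, the corrected vector remains in the set. Carathéodory's theorem supplies $\nu$. $\blacksquare$

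**Proof of Theorem 1.** We use Assouad's argument. Take $2J$ points shattered by $\mathcal H$, arranged in $J$ pairs. Suppose that each pattern $\sigma$ has a problem with $P_\pm=(1\pm\epsilon\sigma)U$, and that all these problems share the same $Q$. Let $\epsilon^2\le\min\{1/16,\ J/(12m)\}$.

The excess risk of any $h$ is $\epsilon\,U(h\ne\sigma)$. Flipping one pair changes the law of the data by Kullback–Leibler divergence
$$2m\,\frac\epsilon J\log\frac{1+\epsilon}{1-\epsilon}\le\frac{6m\epsilon^2}J\le\frac12.$$
The total variation distance is then at most $1/2$. For a uniformly random pattern, each point therefore has $\hat h\ne\sigma$ with probability at least $1/4$. Hence $\mathcal R\ge\epsilon/4$. We apply this in three ways.

*(a)* Let $J=\lfloor\min\{s,d\}/2\rfloor$. On each pair $b$, place the two targets $(1\pm\epsilon\sigma)U_b$, where $U_b$ is uniform on the pair. Give all targets equal weight, and add one fixed unknown category if $\eta>0$. Flipping a pair only exchanges two categories, so $Q$ is unchanged. Thus $m\mathcal R^2\ge c\min\{m,d,s\}$.

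*(b)* Let $\eta>0$. Use $B=\lfloor s/2\rfloor$ disjoint, equally weighted copies of Lemma 2, each with $L$ pairs. This needs $2BL$ points and at most $C_rBL^t$ categories. Take the largest $L$ for which these numbers are at most $d$ and $k$. If $L\ge1$, then $J=BL\ge c_r\min\{d,s(k/s)^{1/t}\}$, and so
$$m\mathcal R^2\ge c_r\min\{d,\ s(k/s)^{1/t},\ \eta m\}.$$
If $L=0$, then $\min\{d,s(k/s)^{1/t}\}\le C_r\min\{d,s\}$, and (a) suffices. Together, (a) and (b) prove (4).

*(c)* For $k=2^J$, use all distributions $(1+\epsilon\sigma)U$ as categories, each with weight $1/k$. The targets correspond to $\sigma$ and $-\sigma$. This proves the last assertion. $\blacksquare$

### C. Proofs of Lemmas 3 and 4 and Theorem 2

**Proof of Lemma 3.** The linear map $\mu\mapsto(\mu-\mu(\mathcal X)P_0)/(2\rho)$ does not increase Hilbert functions. It therefore suffices to consider a set $S$ of $M\ge2$ signed densities $f_i$ with $\|f_i\|_1\le1$ and pairwise distances at least $1/2$. We show that $M\le CG_S(z_0)^4$.

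Discard the zero function if it occurs, and put $g_i=f_i/\|f_i\|_1$. If $\|g_l\pm g_i\|_1\le1/10$ for either sign, then $f_l$ is within $1/10$ of $c_lg_i$ for some $c_l\in[-1,1]$. These numbers $c_l$ are $3/10$ apart, so there are at most seven such $l$, including $i$. We may thus keep $M'\ge(M-1)/7$ functions with $\|g_i\pm g_l\|_1>1/10$ for both signs and all $i\neq l$.

Consider a maximal $1/100$-separated family of the moduli $|g_i|$. By the pigeonhole principle, we can keep at least $\sqrt{M'}$ indices that satisfy one of the two cases below. Write $F_i=g_i^{\otimes j}$ and $\beta=(1-200^{-2})^{1/2}$.

*Case 1: the moduli are pairwise at least $1/100$ apart.* Then $\int\sqrt{|g_ig_l|}\le\beta$, so $\int\min\{|F_i|,|F_l|\}\le\beta^j$. Let $T_i$ be the set where $|F_i|\ge|F_l|$ for all kept $l$. Put $\lambda_i(F)=\int_{T_i}\operatorname{sgn}(F_i)F$. Then $\lambda_i(F_i)\ge1-M\beta^j$, and $|\lambda_i(F_l)|\le\beta^j$ for $l\ne i$.

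*Case 2: the moduli are pairwise within $1/50$.* Pointwise,
$$|g_i-g_l|\le\big||g_i|-|g_l|\big|+2|g_l|\mathbf 1\{g_ig_l<0\}.$$
Integrating this inequality, and the same inequality for $-g_l$, gives $|\int\operatorname{sgn}(g_i)g_l|\le23/25\le\beta$. Put $\lambda_i(F)=\int\operatorname{sgn}(F_i)F$. Then $\lambda_i(F_i)=1$, and $|\lambda_i(F_l)|\le\beta^j$ for $l\ne i$.

In both cases, the matrix $(\lambda_i(F_l))$ is strictly diagonally dominant for $j=\lceil C_1\log(2M)\rceil$, with $C_1$ absolute. Hence $H_S(j)\ge\sqrt{M'}$. With $z_0=e^{-1/(4C_1)}$, we get $G_S(z_0)\ge z_0^j\sqrt{M'}\ge cM^{1/4}$. $\blacksquare$

**Proof of Lemma 4.** We use Macaulay's theorem [17, Thm. 4.2.10] in the following form. Let $R$ be a polynomial ring modulo a homogeneous ideal, and let $a\ge0$, $u\ge1$ be integers. If $\dim R_u\le\binom{a+u}u$, then $\dim R_j\le\binom{a+j}j$ for all $j\ge u$. The theorem applies because $H_S(j)$ is the dimension of the space of degree-$j$ forms restricted to $S$.

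Suppose that $S$ consists of distributions and $H_S(u)\le N$. Take $a=\lceil uN^{1/u}\rceil$, so that $\binom{a+u}u\ge N$. Marginalization gives $H_S(j)\le N$ for $j<u$. Thus $G_S(z_0)\le N(1-z_0)^{-a-1}$, and
$$\log G_S(z_0)\le CuN^{1/u}.\tag{11}$$

Next, define the join $S*S'=\{a\mu+b\mu':\mu\in S,\ \mu'\in S',\ a,b\in\mathbb R\}$. The tensor $(a\mu+b\mu')^{\otimes j}$ is a combination of the symmetrizations of $\mu^{\otimes i}\otimes\mu'^{\otimes(j-i)}$. Therefore
$$G_{S*S'}(z_0)\le G_S(z_0)\,G_{S'}(z_0).\tag{12}$$
The bound $Cstk^{1/t}$ follows from (11) and (12).

For the other bound, put $\lambda=(k/s)^{1/t}$. We construct a partition $\mathcal V=\mathcal V'\cup\mathcal V''$ with
$$H_{\mathcal V'}(1)\le s\lambda,\qquad H_{\mathcal V''}(i)\le k^2\lambda^i\quad(i\ge1).\tag{13}$$
Start with $S=\mathcal V$, and suppose that $H_S(1)>s\lambda$. Since $H_S(t)\le s\lambda^t$, some $1\le j<t$ satisfies $H_S(j+1)\le\lambda H_S(j)$.

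Let $V$ be the space of functions $P\mapsto\int g\,dP$ on $S$, with $g$ bounded. A product of spaces denotes the span of the pointwise products, so $\dim V^i=H_S(i)$. The space $V$ contains the constants and is spanned by nowhere-zero functions, namely those with $g\ge1$.

We now use Petridis's proof of the Plünnecke inequality [18], in the linear form of [19]. Choose a nonzero subspace $Y\subset V^j$ that minimizes $\dim(YV)/\dim Y$. Call the minimum $\lambda_0$, so that $\lambda_0\le\lambda$. We claim that $\dim(EYV)\le\lambda_0\dim(EY)$ whenever $E$ is spanned by finitely many nowhere-zero functions.

This is trivial for $E=0$. For the inductive step, let $E'=E+\mathbb Re$ and $Z=\{y\in Y:ey\in EY\}$. Since $eZV\subset EYV\cap eYV$,
$$\begin{aligned}\dim E'YV&\le\dim EYV+\dim YV-\dim ZV\\&\le\lambda_0(\dim EY+\dim Y-\dim Z)=\lambda_0\dim E'Y.\end{aligned}$$
Taking $E=V^0,V^1,\dots$ gives $\dim(YV^i)\le k\lambda^i$.

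Pick a nonzero $y\in Y$, and let $S'=\{P\in S:y(P)\ne0\}$. Then $H_{S'}(i)=\dim(yV^i)\le k\lambda^i$. Move $S'$ from $S$ into $\mathcal V''$. Because $y\in V^t$ vanishes on what remains, $H_S(t)$ strictly decreases. The process stops after at most $k$ steps, which proves (13).

Applying (11) with $u=\lceil\log k\rceil$ gives $\log G_{\mathcal V''}(z_0)\le C\lambda\log k$. A linear space of dimension $N$ has Hilbert series $(1-z)^{-N}$. Finally, $\mathcal V_s$ lies in the join of $\operatorname{span}\mathcal V'$ and $s$ copies of $\mathcal V''$, with empty factors omitted. By (12), $\log G_{\mathcal V_s}(z_0)\le Cs\lambda\log k$. $\blacksquare$

**Proof of Theorem 2.** Keep $2t$ views. Integrating the last $t$ against a bounded function $g$ produces the measure $\sum_c\pi_cP_c^{\otimes t}(g)\,P_c^{\otimes t}$. Let $W$ be the space of all these measures. It is determined by $Q$ and lies in $\operatorname{span}\{P_c^{\otimes t}\}$.

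If a bounded $g$ annihilates $W$, then $\sum_c\pi_cP_c^{\otimes t}(g)^2=0$, so $g$ annihilates each $P_c^{\otimes t}$. Hence $W$ equals that span. The known family $\mathcal V=\{P:P^{\otimes t}\in W\}$ therefore contains every category and satisfies $H_{\mathcal V}(t)\le k$. Since $P_\pm\in\mathcal V_s$, Lemmas 1, 3 and 4 give (5). Then apply (3). $\blacksquare$

### D. Proofs of Lemma 5 and Theorem 3

Let $N(K,E)$ be the number of translates of $E$ needed to cover $K$. We use five published facts.

- **(F1)** [20, Cor. 7.16] Every symmetric convex body $K\subset\mathbb R^N$ has a centered ellipsoid $E$ with $N(K,\lambda E),\,N(E,\lambda K)\le e^{CN/\lambda}$ for all $\lambda\ge1$.
- **(F2)** [21] For a space $\mathcal F$ of functions on a finite set, there is a probability measure $\pi$ with $\|f\|_\infty\le\sqrt{\dim\mathcal F}\,\|f\|_{L^2(\pi)}$ for all $f\in\mathcal F$.
- **(F3)** [22] A bounded subset of $\mathbb R^k$ contains at most $k$ elements of which every element is a linear combination with coefficients in $[-2,2]$.
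- **(F4)** (Sudakov [23]) A Euclidean set of Gaussian width $w$ is covered by $e^{Cw^2/\theta^2}$ balls of radius $\theta$.
- **(F5)** [23] Over a class of VC dimension $v\ge1$, the expected uniform deviation of $n$-sample frequencies is at most $C\sqrt{v/n}$.

**Proof of Lemma 5.** Let $X$ be the space and $B_X$ its unit ball. Put $D=k^{1/t}$, $\delta=k^{-C_0t}$, $\tau=k^{2-C_0}$ and $\omega=\log k$. For a random vector $\xi$, let
$$Z_p(\xi)=\{\mathbb E[f\xi]:\|f\|_{p/(p-1)}\le1\}.$$
This is the $L_p$-centroid body, with support function $\ell\mapsto\|\ell(\xi)\|_p$. Related links between these bodies and ranks of tensor powers appear in [24].

*Step 1: domination.* Let $x_0\in S'\subset S$. Take $\pi$ from (F2) on $S'$, and put $\xi=y-x_0$ with $y\sim\pi$. For $\|\ell\|_*=1$, approximate $\ell(\cdot-x_0)^t$ by a member of $\mathcal F$. For $x\in S'$ this gives
$$|\ell(x-x_0)|^t\le\sqrt k\,\|\ell(\xi)\|_{2t}^t+2\sqrt k\,\delta.$$
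Taking $t$-th roots and comparing support functions, we obtain
$$S'-x_0\subset\sqrt D\,Z_{2t}(\xi)+\tau B_X.\tag{14}$$

*Step 2: a Euclidean cover.* Let $\xi$ take values in a Euclidean unit ball $E$, and let $a\ge1$. We claim that there is a subspace $W'$, of dimension at most $256aD$, such that
$$\log N\big(\sqrt DZ_{2t}(\xi),\ W'+\tfrac18E\big)\le CtD\,a^{-1/(2t)}.\tag{15}$$
Let $W'$ be spanned by the eigenvectors of $\mathbb E\xi\xi^\top$ with eigenvalue above $1/(256aD)$. For $\|f\|_{2t/(2t-1)}\le1$, write $f_1=f\mathbf 1\{|f|\le a\}$ and $f_2=f-f_1$.

Since $\mathbb Ef_1^2\le a$, the vector $\sqrt D\,\mathbb E[f_1\xi]$ is within $1/16$ of $W'$. The support of $f_2$ has probability at most $1/a$. Hölder's inequality thus gives $\|f_2\|_{4t/(4t-1)}\le a^{-1/(4t)}$, so
$$\sqrt D\,\mathbb E[f_2\xi]\in\sqrt D\,a^{-1/(4t)}Z_{4t}(\xi).$$
For a standard Gaussian $g$, the width of $Z_{4t}(\xi)$ is at most $(\mathbb E\langle g,\xi\rangle^{4t})^{1/(4t)}\le\sqrt{4t}$. Applying (F4) with $\theta=1/16$ proves (15).

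*Step 3: repeated dimension reduction.* We construct nested subsets $S_i\subset S$, subspaces $X_i\subset X$ with unit balls $K_i=B_X\cap X_i$, and linear maps $T_i:X\to X_i$ such that
$$\|T_i(x-y)-(x-y)\|\le\theta_i\le\tfrac14\quad(x,y\in S_i),\qquad \log N(T_iB_X,\Lambda_iK_i)\le b_i.\tag{16}$$

To begin, apply (F3) to the evaluation functionals on $\mathcal F$. Every $\ell$ with $\|\ell\|_*\le1$ is within $\delta$ of $\mathcal F$. Hence $S$ lies within $(2k+1)\delta$ of the span $X_0$ of at most $k$ of its points. An Auerbach basis gives a projection $T_0$ onto $X_0$ of norm at most $k$. For large $C_0$, (16) holds with $S_0=S$, $\theta_0=1/8$, $\Lambda_0=k$ and $b_0=0$.

Put $u=u_i=(\dim X_i)/D$. Stop if $u\le u_*$, where $u_*$ is a large absolute constant. Otherwise, let $E$ be the ellipsoid of $K_i$ from (F1), use it as the Euclidean unit ball of $X_i$, and put $\lambda=u\omega^2$. Below, passing to a subset *at cost $v$* means keeping at least an $e^{-v}$ fraction, by choosing the fullest member of a cover.

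*(a)* The set $T_iS_i$ lies in a translate of $3K_i$. By (F1), at cost $CD/u$ we pass to a subset $S'$ for which $T_iS'$ has Euclidean diameter at most $6u^2$.

*(b)* Start with $W=0$ and $\rho=6u^2$. Let $\Pi$ denote the orthogonal projection onto $W^\perp$. We maintain that $\Pi T_iS'$ has diameter at most $\rho$.

While $\rho>u^{-3}$, apply the map $\Pi T_i/\rho$ to (14). By (16) and (F1), the image of $\tau B_X$ is covered by $\exp(b_i+CD/\omega^2)$ balls of radius
$$\tau\Lambda_i\lambda u^3\le\tfrac18.\tag{17}$$
We verify (17) in Step 4. Use (15) with $a=\sqrt u$ for the other summand. At cost
$$CtD\,u^{-1/(4t)}+b_i+CD/\omega^2,$$
we may assume that $\Pi T_iS'/\rho$ lies in one translate of $W'+\frac14E$. Replace $W$ by $W+W'$ and $\rho$ by $\rho/2$. There are at most $C\log u$ rounds. At the end, $\dim W\le CD\sqrt u\log u\le Du^{3/4}$, provided that $u_*$ is large.

*(c)* Now $\Pi T_iS'$ lies in a translate of $u^{-3}E$. By (F1), at cost $CD/u$ we pass to a subset $S_{i+1}$ whose image lies in a translate of $u^{-1}K_i$. Set $X_{i+1}=W$, $T_{i+1}=(\mathrm{Id}-\Pi)T_i$ and $\theta_{i+1}=\theta_i+2/u$.

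The body $K_i$ is covered by $e^{CD/\omega^2}$ translates of $\lambda E$. The set $(\mathrm{Id}-\Pi)E=E\cap W$ is covered by $e^{CD/\omega^2}$ translates of $\lambda K_i$, and hence by as many translates of $2\lambda K_{i+1}$. So we may take $\Lambda_{i+1}=2\lambda^2\Lambda_i$ and $b_{i+1}=b_i+CD/\omega^2$.

*Step 4: accounting.* We have $u_0\le k$ and $u_{i+1}\le u_i^{3/4}$. There are therefore $I\le C(1+\log\omega)$ stages. Summing over these stages gives $\sum_i\log u_i\le4\omega$ and, for large $u_*$, $\sum_i2/u_i\le1/8$. Consequently
$$\theta_i\le\tfrac14,\qquad b_i\le CD/\omega,\qquad \Lambda_i\le k^9(2\omega^4)^I\le k^C.$$
The last exponent does not depend on $C_0$, so (17) holds when $C_0$ is large. The total cost is at most
$$CD+CtD\sum_i(\log u_i)\,e^{-(\log u_i)/(4t)}\le Ct^2D,$$
because the numbers $\log u_i$ decrease geometrically.

Finally, $T_I$ maps $S_I$ to a $1/4$-separated set in a ball of radius $3$, in dimension at most $u_*D$. Comparing volumes gives $|S_I|\le25^{u_*D}$. Hence $\log|S|\le Ct^2D$. $\blacksquare$

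**Proof of Theorem 3.** We may assume $m\ge2$. We build four classifiers from half of the labeled data and select among them using the other half. The selection adds at most $C/\sqrt m$ to the expected risk. The first classifier is the supervised empirical risk minimizer. By (F5), it gives the bound $C\sqrt{d/m}$ for arbitrary unlabeled data.

Keep $2t$ views, and let $\hat Q$ be their empirical law. Let $\mathcal B$ consist of the products of $2t$ members of $\mathcal A$. By Sauer's lemma, its VC dimension is at most $Cdt^2$. Put $\alpha=(1-\eta)/2$ and $\zeta=\alpha(km)^{-C_2t}$, with $C_2$ a large absolute constant. By (F5), Markov's inequality and the assumption on $n$, the event
$$\|\hat Q-Q\|_{\mathcal B}\le\zeta\tag{18}$$
fails with probability at most $m^{-1/2}$. Whenever a construction below has no solution, use an arbitrary classifier in its place.

*The term $t^2k^{1/t}$.* Call a mixture of at most $k$ categories *admissible* if its $2t$-view law is within $\zeta$ of $\hat Q$ on $\mathcal B$. Let $\mathcal V$ be the set of components of weight at least $\alpha$ in admissible mixtures. On (18), it contains $P_+$ and $P_-$.

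Fix one admissible mixture $Q'$, with components $P'_c$. Apply (F3) to the vectors $(P_c'^{\otimes t}(B))_c$, where $B$ ranges over the products of $t$ members of $\mathcal A$. This selects at most $k$ sets $B_j$. For every $B$, there are coefficients $|c_j|\le2$ such that $g=\mathbf 1_B-\sum_jc_j\mathbf 1_{B_j}$ satisfies $Q'(g\otimes g)=0$.

If $P\in\mathcal V$ is a component of weight at least $\alpha$ in an admissible $Q''$, then
$$\alpha P^{\otimes t}(g)^2\le Q''(g\otimes g)\le2\zeta(2k+1)^2.$$
Let $\mathcal F$ be the span of the functions $P\mapsto P^{\otimes t}(B_j)$. We have shown that every function $P\mapsto P^{\otimes t}(B)$ is within $\delta_0=(2k+1)\sqrt{2\zeta/\alpha}$ of $\mathcal F$, uniformly on $\mathcal V$.

Now take $P_0\in\mathcal V$, $\rho\ge m^{-1/2}$, and a finite $\rho/2$-separated subset of $\mathcal V$ within $\rho$ of $P_0$. Map $P$ to $(P-P_0)/\rho$. Equip the span of the images with $\|\cdot\|_{\mathcal A}$, modulo its null space. The dual unit ball is the closed convex hull of the functionals $\mu\mapsto\pm\mu(A)$.

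Since $\mathcal X\in\mathcal A$, each affine function in Lemma 5 is a limit of functions $\sum_ia_iP(A_i)$ with $\sum_i|a_i|\le2/\rho+1\le3\sqrt m$. A product of $t$ of them is therefore within $(3\sqrt m)^t\delta_0$ of $\mathcal F$. For large $C_2$, this is at most $k^{-C_0t}$. By Lemma 5, $\mathcal V$ has local entropy at most $Ct^2k^{1/t}$.

Apply Lemma 1 conditionally on the unlabeled data, and then apply (3). This gives the second classifier, with expected excess risk at most $Ct\sqrt{k^{1/t}/m}$.

*The term $1+\eta m$.* Let $\Gamma(A,A')$ be four times the empirical covariance of the indicators that the first view lies in $A$ and the second lies in $A'$. Under $\frac12(P_+^{\otimes2}+P_-^{\otimes2})$, the corresponding quantity is $\Delta(A)\Delta(A')$. So on (18),
$$|\Gamma(A,A')-\Delta(A)\Delta(A')|\le\kappa:=12(\eta+\zeta)\qquad(A,A'\in\mathcal A).$$
Choose any difference of two distributions, $\Delta'$, that satisfies the same inequalities. Put $u=\Delta'-\Delta$ and $v=\Delta'+\Delta$. Then
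$$|u(A)v(A')+v(A)u(A')|\le4\kappa,\qquad|u(A)v(A)|\le2\kappa.$$
For $x=u(A)v(A')$ and $y=v(A)u(A')$, it follows that $x^2=x(x+y)-xy\le4\kappa|x|+4\kappa^2$. Hence $|x|\le5\kappa$, and so $\|u\|_{\mathcal A}\|v\|_{\mathcal A}\le5\kappa$.

One of $\pm\Delta'$ is therefore within $\sqrt{5\kappa}$ of $\Delta$. The last two classifiers are obtained from $\pm\Delta'$ through (3). Since $\zeta\le1/m$, the better one has excess risk at most $C\sqrt{\eta+1/m}$ on (18). This proves (6). $\blacksquare$
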